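\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{defini}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Pa}{\mathrm{Pa}_Y}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bZ}{\mathbf{Z}}

\title{An Iterated-Logarithm Hierarchy for the Minimax Regret\\ of Bandits with Causal Background Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal bandits in which the learner knows the causal graph and the distribution of the reward's parents under each intervention. For $n$ parents with $k$ values each, \citet{lu} bounded the regret by $\tilde O(\sqrt{k^nT})$. We determine the best possible bound for every graph, up to factors independent of $k$ and $T$. When a fixed set of variables is intervened on, it is $\min\{T,(k^cT\log^{(h)}k)^{1/2}\}$. Here $c\le n$ is the size of a smallest cut between those variables and the reward, $\log^{(h)}$ is the $h$-fold iterated logarithm, and $h$ is a new graph parameter that we call the shielding depth. Every $h\in\{1,2,\dots,\infty\}$ occurs with just two parents, so graphs with the same cut size realize infinitely many different rates. An explicit algorithm attains the rate, and causal Thompson Sampling attains it in Bayesian regret. The upper bounds have universal constants. On some instances they are exponentially smaller than the known bounds based on d-separators, rank or information capacity.
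\end{abstract}

\section{INTRODUCTION}
In a causal bandit problem \citep{llr}, the arms are interventions on a system described by a causal graph. There can be exponentially many arms, but they share the mechanism that produces the reward. \citet{lu} exploited this when the effect of each intervention on the reward's parents is known. Their causal UCB algorithm (C-UCB) has regret $\tilde O(\sqrt{k^nT})$ over $T$ rounds, and their causal Thompson Sampling algorithm (C-TS) has the same Bayesian regret.

That bound uses one feature of the graph, the number $n$ of parents. Consider a marketer whose many campaign settings matter only through the template that is finally sent. Whether the recipient clicks also depends on attributes of the recipient, which makes $n$ large. The template is a narrow bottleneck between the settings and the reward. However, if the attributes also influence which template is sent, the bottleneck is confounded and cannot replace the parents in C-UCB. Longer pipelines contain several such bottlenecks, each confounded with the next.

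We ask for the smallest regret bound that a given graph can guarantee. The answer depends on the width of the narrowest bottleneck, and on how many such bottlenecks can be placed in series with each one intercepting the confounders of the one before.

\subsection{OUR CONTRIBUTIONS}
We introduce chains of cuts, and the shielding depth $h$, which is the greatest length of a chain of minimum cuts (Definition~\ref{def:chain}). The depth and the minimum cut size $c$ are computable in polynomial time.

We propose causal follow-the-regularized-leader (C-FTRL). Given a chain of width $c$ and length $h$, its regret on an action set $\cA$ is $O\big((k^cT\log^{(h)}|\cA|)^{1/2}\big)$ with a universal constant (Theorem~\ref{thm:ftrl}). For $h\ge2$ it also satisfies a bound that does not involve $|\cA|$. The noise only needs bounded variance. C-TS satisfies the same bounds in Bayesian regret without being told the chain (Theorem~\ref{thm:ts}).

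We prove a matching lower bound on \emph{every} graph (Theorem~\ref{thm:lower}). Hence the minimax regret has order exactly
\[
\min\Big\{T,\ \sqrt{k^c\,T\,\log^{(h)}k}\Big\},
\]
with constants that depend only on the number of variables. Theorem~\ref{thm:main} states this for any family of sets of variables on which the learner may intervene. In particular, the problem has the rate of a $k^c$-armed bandit only when $h=\infty$.

\subsection{RELATED WORK}
\citet{lu} and \citet{bilodeau} note that any observed d-separator can replace the parents. \citet{liu} obtain $\tilde O(\sqrt{rT})$, where $r$ is the rank of the matrix $P(\Pa|a)$. \citet{drazkowski} remove the logarithms from the bound of \citet{lu}, obtaining $O(\sqrt{\min\{|\cA|,k^n\}T})$ for bounded losses. They regularize both the actions and the observed mediator, whereas we regularize a series of unobserved cuts. Gap-dependent bounds, such as those of \citet{nair}, address a different question.

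The problem is also a bandit problem with fixed expert advice. \citet{mcmahan} bound the regret by $O(\sqrt{\Sigma T\log|\cA|})$, where $\Sigma=\sum_z\max_aP(z|a)$. \citet{eldowa} replace $\Sigma$ by the $\chi^2$-capacity in the leading term. A cut of size $c$ forces $\Sigma\le k^c$, an inequality of the kind studied by \citet{evans} and \citet{finkelstein}. With Menger's theorem, this places the minimax regret between $\sqrt{k^cT}$ and $\sqrt{k^cT\log|\cA|}$. The exponent $c$ is thus the elementary part of our result, and the new part is the exact rate within that range. For $K$ arms and $N'$ experts the rate $\sqrt{KT\log(N'/K)}$ is known \citep{kale,ito,cesa,chase}. It corresponds to the first level, $h=1$, of our hierarchy.

Several of our tools are borrowed. Optimistic importance weighting comes from \citet{auer}. The passage from a regularizer to Thompson Sampling follows \citet{russo} and \citet{zimmert}. Hiding one good group of actions among many is an idea of \citet{chen} and \citet{ito}. Our hard instances also use identification codes \citep{ahlswede}, linear network codes \citep{koetter}, and a form of channel resolvability \citep{han}. A similar hierarchy of iterated logarithms appears in the communication complexity of sparse set disjointness \citep{saglam}.

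\section{PROBLEM SETUP}
Let $\cG$ be a directed acyclic graph on $N$ variables, each with $k\ge2$ values, and let $P$ specify the conditional distribution of each variable given its parents. The reward $Y$ has a set $\Pa$ of $n$ parents among these variables, whose joint value is $\bZ$. For a set $S$ of variables, $\cA_S$ denotes the set of all $k^{|S|}$ interventions $\mathrm{do}(X_S=x)$, and $\cG_S$ denotes $\cG$ without the edges into $S$.

The learner is given $\cG$, a set $\cA$ of interventions, and the distributions $P(z|a)$ of $\bZ$ for $a\in\cA$. In round $t$ it chooses $a_t$ and observes only $\bZ_t$ and $Y_t$. The unknown reward model $\omega$ is the conditional law of $Y$ given $\bZ$. We assume that $\mu(z)=\E[Y|\bZ=z]$ lies in $[0,1]$ and that the conditional variance is at most $1$, which includes $1$-subgaussian noise.\footnote{\citet{lu} state the normalization for the means of the actions. Their confidence event for an unvisited value of $\bZ$ also requires bounded conditional means.} Put $\mu_a=\sum_zP(z|a)\mu(z)$, let $a^*$ maximize $\mu_a$ with a fixed rule for ties, and let $R_T=\sum_{t\le T}(\mu_{a^*}-\mu_{a_t})$.

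\textbf{Bayesian Regret:} For a prior on reward models, $BR_T$ is the prior average of $\E_\omega R_T$.

\textbf{Minimax Regret:} Let $\cS$ be the family of sets on which interventions are permitted. The best bound that depends only on $\cG$, $\cS$, $k$ and $T$ is
\[
R_T^*(\cG,\cS,k)=\sup_{P}\ \sup_{\cA\subseteq\bigcup_{S\in\cS}\cA_S}\ \inf_{\text{policy}}\ \sup_\omega\ \E_\omega R_T .
\]

Write $\Log x=\max\{1,\ln x\}$, let $\Log^{(h)}$ be its $h$-fold iterate, and put $\Log^{(\infty)}x=1$. Paths are directed, include their endpoints, and may consist of one node. The set $\An(C)$ consists of $C$ and its ancestors. A set $C$ \emph{blocks} a set $A$ if every path from $A$ to $\Pa$ meets $C$.

\begin{defini}[Chains and shielding depth]\label{def:chain}
A \emph{chain} for $S$ of width $c$ and length $h$ is a sequence $C_1,\dots,C_h$ of sets of at most $c$ variables such that every $C_i$ blocks $S$, and $C_{i+1}$ blocks $\An(C_i)$ for $i<h$. Sets may repeat. Let $c(S)$ be the least size of a set that blocks $S$ in $\cG_S$. The \emph{shielding depth} $h(S)\in\{1,2,\dots,\infty\}$ is the supremum of the lengths of chains for $S$ of width $c(S)$ in $\cG_S$.
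\end{defini}

For example, $\Pa,\Pa,\dots,\Pa$ is always a chain of width $n$, of any desired length.

\section{CAUSAL BANDIT ALGORITHMS}\label{sec:algo}
In this section every action sets some subset of $S$, and $C_1,\dots,C_h$ is a finite chain for $S$ of width $c$. The chain is taken in $\cG_S$ if every action sets all of $S$, and in $\cG$ otherwise. Put $q=k^c$.

\subsection{CAUSAL FTRL (C-FTRL)}
A chain acts as a series of channels with $q$ symbols each. Under any distribution on actions, few symbols of a channel can be much more likely than average. We learn the unlikely symbols with a truncated entropy, whose range is small. The reward that passes through the few likely symbols can be estimated with small variance, and we assign it to the preceding channel. Each channel saves one logarithm.

\textbf{Cells.} Write each variable as $X_v=f_v(X_{\mathrm{pa}(v)},\xi_v)$ with independent finite noises $\xi_v$. For instance, $\xi_v$ can list one draw of $X_v$ for each value of its parents. Any such model that reproduces the given $P(z|a)$ may be used, so no further knowledge is needed.

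Let $B_i$ be the set of nodes that have a path to $\Pa$ avoiding $C_i$. Delete from $C_i$ each node that is neither in $\Pa$ nor a parent of a node of $B_i$. The last node of $C_i$ on any path to $\Pa$ survives, so $B_i$ and the chain property are unchanged. Let $E_0$ be the action, and put
\[
E_i=(X_{C_i},U_i),\qquad U_i=(\xi_v:v\in B_i\cap\An(C_i)),\qquad 1\le i\le h .
\]
A \emph{cell} of level $i$ is a value $e$ of $E_i$ that is possible under some action. Its weight is $\beta(e)=1/|\cA|$ at level $0$, and $\beta(e)=P(U_i=u)/q$ for $e=(x,u)$ at level $i\ge1$. The weights of a level sum to at most $1$. For a distribution $p$ on $\cA$, write $p(e)=\sum_ap_aP(E_i=e|a)$. The learner does not observe the cells of positive level.

\textbf{Parameters.} Let $L_1=\Log|\cA|$ if $h=1$, let $L_1=\min\{\Log|\cA|,\sqrt q\}$ if $h\ge2$, and let $L_{i+1}=\Log L_i$. While $h\ge3$ and $L_{h-1}=1$, drop the last cut; this leaves the value $L_h$ unchanged. Set $\theta_0=|\cA|$, $\theta_i=L_i^2$ for $1\le i<h$, and $\theta_h=1$. For $0\le i<h$ set
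\[
D_i=1+\ln(8\theta_i),\qquad \gamma_i=\frac q{\theta_{i+1}},\qquad \eta_i=\sqrt{\frac{D_i}{9T\gamma_i}} .
\]
The regularizer is the convex function
\[
\Psi(p)=\sum_{i<h}\frac1{\eta_i}\sum_{e\text{ of level }i}\beta(e)\,\varphi_i\Big(\frac{p(e)}{\beta(e)}\Big),\qquad
\varphi_i(s)=\int_0^s\ln\min\{t,8\theta_i\}\,dt .
\]

\textbf{Estimates.} Fix $p$ and put $\lambda(z)=\sum_ap_aP(z|a)$. A cell of level $i<h$ is \emph{light} if $p(e)\le\theta_i\beta(e)$. All other cells, including those of level $h$, are \emph{heavy}. Every cell of level $0$ is light. For a light cell of level $i$ define
\[
K_e(z)=P(\bZ=z\text{ and }E_{i+1},\dots,E_h\text{ are heavy}\mid E_i=e).
\]
Lemma~\ref{lem:split} shows that this is well defined. If $h\ge2$ and $L_1=\sqrt q$, then every cell of level $1$ is light and $K_e=0$ at level $0$. In that case we omit level $0$ from $\Psi$ and from all sums below.

A light cell is \emph{active} if $p(e)>0$. For an active cell of level $i$ put $V_e=\sum_zK_e(z)^2/\lambda(z)$, with $0/0=0$. Let $\clip_i$ be the projection onto $[-1/\eta_i,1/\eta_i]$. Given an observation $(\bZ,Y)$, set
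\begin{equation}\label{eq:est}
\hat\nu_e=\begin{cases}\clip_i\big(YK_e(\bZ)/\lambda(\bZ)\big)+\eta_iV_e&\text{if }\eta_iV_e\le1,\\ 1&\text{otherwise,}\end{cases}
\qquad \hat r(a)=\sum_{e\text{ active}}P(e|a)\,\hat\nu_e .
\end{equation}

\begin{algorithm}[h]
\caption{C-FTRL}
\begin{algorithmic}
\STATE \textbf{Input:} Horizon $T$, action set $\cA$, graph $\cG$, distributions $P(z|a)$, chain $C_1,\dots,C_h$.
\FOR{$t=1,\dots,T$}
\STATE Let $p_t$ maximize $\sum_{s<t}\langle p,\hat r_s\rangle-\Psi(p)$ over distributions $p$ on $\cA$.
\STATE Draw $a_t\sim p_t$ and observe $(\bZ_t,Y_t)$.
\STATE Compute $\hat r_t$ from \eqref{eq:est} with $p=p_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The action set may also be partitioned into classes, each with its own $S$ and chain. We then build cells and parameters separately for each class, and give a cell probability zero under actions of other classes. We use the common $\lambda$ and add the regularizers and the estimates.

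\begin{thm}[Regret Bound for C-FTRL]\label{thm:ftrl}
For every reward model and every $T$, C-FTRL satisfies
\[
\E R_T\le41\sqrt{k^c\,T\,\Log^{(h)}|\cA|}.
\]
If $h\ge2$, it also satisfies $\E R_T\le41\sqrt{k^c\,T\,\Log^{(h-1)}(k^c)}$. If $\cA$ is partitioned into classes, the regret is at most the sum of the bounds for the classes.
\end{thm}

\subsection{CAUSAL TS (C-TS)}
C-TS draws a reward model from the posterior and plays its optimal action. For Bernoulli rewards with independent uniform priors, this is Algorithm~2 of \citet{lu}. Chains enter only in the analysis.

\begin{thm}[Bayesian Regret Bound for C-TS]\label{thm:ts}
For every prior on reward models, the Bayesian regret of C-TS run with that prior satisfies all the bounds of Theorem~\ref{thm:ftrl}, for every choice of classes and chains.
\end{thm}

\textbf{Remark:} A long enough chain $\Pa,\dots,\Pa$ gives the bound $41\sqrt{k^nT}$. The two theorems therefore contain the rate of \citet{lu}, without its logarithmic factors, on every graph.

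\section{LOWER BOUND FOR EVERY CAUSAL GRAPH}
We now show that no other feature of the graph can reduce the regret.

\begin{thm}[Lower Bound]\label{thm:lower}
Fix $\cG$ and $S$ with $c=c(S)\ge1$, and put $h=h(S)$. There is $\alpha_N>0$, depending only on $N$, with the following property. For every $k\ge2$ there are conditional distributions $P$ on $\cG$ such that, for every $T$ and every policy on $\cA_S$, some reward model with standard Gaussian noise gives
\[
\E R_T\ge\alpha_N\min\Big\{T,\sqrt{k^c\,T\,\Log^{(h)}k}\Big\}.
\]
There is also a $P$ for which the bound $\frac1{27}\sqrt{T\min\{T,k^c-1\}}$ holds.
\end{thm}

We outline the proof, which is given in the appendix. If no chain of minimum cuts is longer than $h$, a flow argument finds $\ell\le h$ nodes, called relays. The action can send an extra word to the first relay. Each relay shares a source of noise with the next, and the last shares one with $\Pa$.

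The word has about $\log k$ bits, and carrying it across the cut would be too costly. The first relay treats it as a polynomial and sends only its value at a random point. That point is unknown at $\Pa$, so the second relay sends a shorter fingerprint of it, and so on. A suitable reward function can then test whether the word equals a secret word.

The fingerprints reduce the number of messages that cross the cut by a factor of order $\log k/\Log^{(\ell)}k$. Each remaining message has its own secret word. The reward function therefore hides about $k^c\Log^{(\ell)}k$ bits, and we show that a learner must acquire a constant fraction of that information to find a good action.

Combining the upper and lower bounds gives our main result.

\begin{thm}[Minimax Regret of Every Causal Graph]\label{thm:main}
Let $\cG$ be any graph and $\cS$ any family with $\max_{S\in\cS}c(S)\ge1$. For all $k\ge2$ and $T\ge1$,
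\[
R_T^*(\cG,\cS,k)=\Theta\Big(\min\Big\{T,\ \max_{S\in\cS}\sqrt{k^{c(S)}\,T\,\Log^{(h(S))}k}\Big\}\Big),
\]
with constants that depend only on $N$. For each $S$, both $c(S)$ and $h(S)$ can be computed with $O(N)$ maximum flow computations.
\end{thm}

If every $c(S)$ is zero, no action affects the reward and the regret is zero.

\section{EXAMPLES}
\subsection{EVERY DEPTH OCCURS}
The ladder of length $h$ has variables $X,X',W_1,\dots,W_h,H_1,\dots,H_h$ and edges
\[
X\to W_1,\qquad X'\to W_1,\qquad W_i\to W_{i+1},\qquad W_i\leftarrow H_i\to W_{i+1}\qquad(1\le i\le h),
\]
where $W_{h+1}=Y$. Take $S=\{X,X'\}$. The reward has two parents, so the C-UCB bound is $\tilde O(k\sqrt T)$ for every $h$.

The minimum cuts are the singletons $\{W_i\}$, and $\{W_j\}$ blocks $\An(W_i)$ exactly when $j>i$. Hence $c(S)=1$ and $h(S)=h$. For $h=1,2,3,\dots$ and large $T$, the minimax rates are
\[
\sqrt{kT\log k},\qquad\sqrt{kT\log\log k},\qquad\sqrt{kT\log\log\log k},\qquad\dots
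\]
If any one edge $H_i\to W_i$ is deleted, then $\{W_i\}$ blocks its own ancestors. The depth becomes infinite and the rate becomes $\sqrt{kT}$.

\subsection{AN EXPONENTIAL GAIN OVER EARLIER BOUNDS}
Take the ladder of length $2$ with $k=2$. For $n\ge2$, replace each $H_i$ by $n-1$ binary variables. Replace $X,X'$ by $M=2^{n-1}$ intervened variables $X_u$, indexed by $u\in\{0,1\}^{n-1}$. Theorem~\ref{thm:ftrl} gives regret at most $41\sqrt{2T}$ for all $n$ and all conditional distributions.

Now let $H_1,H_2$ be uniform, $W_1=X_{H_1}$ and $W_2=W_1\mathbf 1\{H_1\ne H_2\}$. Then
\[
P(W_2=1,H_2=u\mid\mathrm{do}(x))=M^{-2}\sum_{u'\ne u}x_{u'},
\]
which is an invertible linear function of $x$. So the $2^M$ actions have distinct distributions, the rank is at least $M$, and every d-separator takes at least $M$ values. The all-zero and all-one actions are at total variation distance at least $1/2$, so the $\chi^2$-capacity is at least $1/4$. On this instance, the worst-case bounds of \citet{lu}, \citet{bilodeau}, \citet{liu}, \citet{mcmahan}, \citet{eldowa} and \citet{drazkowski} are therefore all $\Omega(\sqrt{2^nT})$.

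\section{DISCUSSION \& FUTURE WORK}
Two integers, the cut size and the shielding depth, determine the order of the minimax regret on every causal graph. Several questions remain.

\textbf{Dependence on the graph:} The constant $\alpha_N$ is not universal, so the levels of the hierarchy separate only as $k$ grows. For one set $S$ and $T\ge k^c$, our bounds with universal constants differ by a factor of order $(\Log^{(h)}|\cA|)^{1/2}$. We do not determine the exact rate for fixed $k$ and growing graphs.

\textbf{Particular distributions:} The rate is a worst case over the distributions and action sets compatible with the graph. A particular instance can be easier.

\textbf{Computation:} C-FTRL needs a structural model and solves a convex program that can be exponentially large. An efficient algorithm with the same frequentist guarantee would be useful.

\appendix
\section{Proofs of the Theorems}
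\subsection{Proof of Theorem~\ref{thm:ftrl} (C-FTRL)}
We prove the bound $41\sqrt{qTL_h}$, which implies both stated bounds. We may assume $T\ge qL_h$, since otherwise $R_T\le T\le\sqrt{qTL_h}$. If there are several classes, we assume this for each of them, and sums over levels run over the levels of all classes.

Every level in use satisfies $D_i\le5.1L_{i+1}$. For $i\le h-2$ we have $L_{i+1}\le\sqrt q$, so $\eta_i^2\le5.1L_{i+1}^3/(9Tq)\le1$. Also $\eta_{h-1}^2\le5.1L_h/(9Tq)\le1$. Thus $\eta_i\le1$ throughout.

\begin{lemma}\label{lem:split}
For $i\ge1$, the law of $(E_{i+1},\dots,E_h,\bZ)$ given $E_i$ does not depend on the action. If light cells are defined from $p$, then for every distribution $p'$ and every level $i<h$,
\begin{equation}\label{eq:split}
\sum_ap'_aP(z|a)=\sum_{e\text{ light}}p'(e)K_e(z),\qquad\sum_{e\text{ active of level }i}p(e)V_e\le\gamma_i .
\end{equation}
\end{lemma}
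\begin{proof}
The chain property says that $B_i\cap S=\emptyset$ and $B_{i+1}\cap\An(C_i)=\emptyset$. A path to $\Pa$ that avoids $C_{i+1}$ lies in $B_{i+1}$, so it avoids $C_i$. Hence $B_{i+1}\subseteq B_i$. Each node of $C_{i+1}$ is in $\Pa$ or has a child in $B_{i+1}$, so $C_{i+1}\subseteq C_i\cup B_i$.

The nodes of $B_i$ are never intervened on. Their parents, and the nodes of $\Pa$, lie in $C_i\cup B_i$. Therefore $(E_{i+1},\dots,E_h,\bZ)$ is a function of $E_i$ and $\zeta_i=(\xi_v:v\in B_i\setminus\An(C_i))$, and this function is the same for all actions. Under each action, $E_i$ is a function of the noises in $\An(C_i)$, so it is independent of $\zeta_i$. This proves the first claim. The identity in \eqref{eq:split} follows by splitting according to the last light cell among $E_0,\dots,E_h$.

For $0\le i<h$ write $\bZ=F(E_{i+1},\zeta_{i+1})$, and let $e'=(x,u)$ be a cell of level $i+1$. The event $\{E_{i+1}=e',\bZ=z\}$ implies $\{U_{i+1}=u,\ F(e',\zeta_{i+1})=z\}$. The latter event involves only noises in $B_{i+1}$, so it is independent of $E_i$. Thus each light cell $e$ of level $i$ satisfies
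\[
K_e(z)\le\bar K_i(z):=\sum_{e'\text{ heavy of level }i+1}q\beta(e')\,P\big(F(e',\zeta_{i+1})=z\big).
\]
The heavy cells of level $i+1$ have total weight at most $1/\theta_{i+1}$. For $i+1<h$ this holds because $\beta(e')<p(e')/\theta_{i+1}$, and for $i+1=h$ because $\theta_h=1$. Hence $\sum_z\bar K_i(z)\le\gamma_i$. The identity with $p'=p$ gives $\sum_ep(e)K_e(z)\le\lambda(z)$, and so $\sum_ep(e)V_e\le\sum_z\bar K_i(z)\le\gamma_i$.
\end{proof}

Write $p'\ll p$ if $p(e)=0$ implies $p'(e)=0$ for every cell that appears in $\Psi$. In that case the Bregman divergence $\Br(p',p)$ of $\Psi$ is finite. It is a sum of nonnegative terms, one for each cell with $p(e)>0$. Put $\Gamma=\sum_i\eta_i\gamma_i$.

\begin{lemma}\label{lem:round}
Draw an action from $p$ and form $\hat r$ by \eqref{eq:est}. For every reward model,
\begin{align}
\sum_a(p'_a-p_a)\mu_a&\le\E\langle p'-p,\hat r\rangle+2\Gamma\quad\text{for all }p'\ll p,\label{eq:bias}\\
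\E\sup_{p'\ll p}\big[\langle p'-p,\hat r\rangle-\Br(p',p)\big]&\le7\Gamma.\label{eq:stab}
\end{align}
\end{lemma}
\begin{proof}
Take an active cell of level $i$, write $\eta=\eta_i$, and put $\nu_e=\sum_zK_e(z)\mu(z)\in[0,1]$. We claim that
\begin{equation}\label{eq:moments}
0\le\E\hat\nu_e-\nu_e\le2\eta V_e,\qquad|\eta\hat\nu_e|\le2,\qquad\E\hat\nu_e^2\le6V_e .
\end{equation}
If $\eta V_e>1$, these follow from $\hat\nu_e=1$ and $\eta\le1$. Otherwise, note that $YK_e(\bZ)/\lambda(\bZ)$ has mean $\nu_e$ and second moment at most $2V_e$. Since $|t-\clip_i(t)|\le\eta t^2/4$, clipping moves the mean by at most $\eta V_e/2$. This gives the first claim, and the second is immediate. Finally, $\E\hat\nu_e^2\le4V_e+2\eta^2V_e^2\le6V_e$.

For $p'\ll p$, \eqref{eq:split} gives $\sum_ap'_a\mu_a=\sum_{e\text{ active}}p'(e)\nu_e\le\E\langle p',\hat r\rangle$. By \eqref{eq:split} and \eqref{eq:moments}, $\E\langle p,\hat r\rangle\le\sum_ap_a\mu_a+2\Gamma$. This proves \eqref{eq:bias}.

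For \eqref{eq:stab} we maximize over each $p'(e)\ge0$ separately. Cells that are not active contribute at most zero. The contribution of an active cell is concave in $p'(e)$, with derivative
\[
\hat\nu_e-\frac1\eta\ln\frac{\min\{p'(e),8\theta_i\beta(e)\}}{p(e)} .
\]
This vanishes at $p'(e)=p(e)\exp(\eta\hat\nu_e)$, which is below $8\theta_i\beta(e)$ because $e$ is light and $\exp(2)<8$. The maximum is therefore
\[
\frac{p(e)}\eta\big(\exp(\eta\hat\nu_e)-1-\eta\hat\nu_e\big)\le1.1\,\eta\,p(e)\,\hat\nu_e^2,
\]
where we used $\exp(t)-1-t\le1.1t^2$ for $t\le2$. Now take expectations and apply \eqref{eq:moments} and \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
Let $\Phi_t(p)=\sum_{s<t}\langle p,\hat r_s\rangle-\Psi(p)$. If $p_t(e)=0$ for a cell in $\Psi$, moving toward the uniform distribution would increase $\Phi_t$, because $\varphi_i'(0+)=-\infty$. So every $p'$ satisfies $p'\ll p_t$. First-order optimality gives $\Phi_t(p')\le\Phi_t(p_t)-\Br(p',p_t)$, and hence
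\[
\Phi_{t+1}(p_{t+1})-\Phi_t(p_t)-\langle p_t,\hat r_t\rangle\le\langle p_{t+1}-p_t,\hat r_t\rangle-\Br(p_{t+1},p_t).
\]
Sum over $t$, use $\Phi_{T+1}(p_{T+1})\ge\Phi_{T+1}(\delta_{a^*})$, and apply Lemma~\ref{lem:round} given the past. This yields
\[
\E R_T\le\max\Psi-\min\Psi+9T\Gamma .
\]
Since $-1\le\varphi_i(s)\le s\ln(8\theta_i)$, the range of $\Psi$ is at most $\sum_iD_i/\eta_i$. The right side is thus at most $6\sum_i\sqrt{TD_i\gamma_i}$, and one class contributes at most
\[
6\sqrt{5.1\,qT}\Big(\sum_{i=1}^{h-1}L_i^{-1/2}+\sqrt{L_h}\Big).
\]
Either $h\le2$, or $L_{h-1}>1$ and $L_i=\exp(L_{i+1})$ for all $i\le h-2$. In both cases $\sum_{i<h}L_i^{-1/2}\le2\le2\sqrt{L_h}$. The theorem follows from $18\sqrt{5.1}<41$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ts} (C-TS)}
\begin{proof}
Again assume $T\ge qL_h$ for each class. Let $p_t$ be the posterior law of $a^*$ before round $t$. Given the past, $a_t$ has law $p_t$ and is independent of $\omega$. Almost surely $\delta_{a^*}\ll p_t$ and $p_{t+1}\ll p_t$. Form $\hat r_t$ from $p_t$ by \eqref{eq:est}. It is a bounded function of the history through round $t$, so $\E\langle\delta_{a^*},\hat r_t\rangle=\E\langle p_{t+1},\hat r_t\rangle$. Lemma~\ref{lem:round}, applied given the past and $\omega$, shows that
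\[
\E[\mu_{a^*}-\mu_{a_t}]\le\E\langle p_{t+1}-p_t,\hat r_t\rangle+2\Gamma\le\E\Br(p_{t+1},p_t)+9\Gamma .
\]
Because $(p_t)$ is a martingale, $\E\Br(p_{t+1},p_t)=\E[\Psi(p_{t+1})-\Psi(p_t)]$. Hence $BR_T\le\max\Psi-\min\Psi+9T\Gamma$, which is the quantity bounded above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
We work in $\cG_S$, where the nodes of $S$ have no parents. A set $A$ is \emph{linked onto} a set $A'$ of the same size if there are $|A|$ vertex-disjoint paths from $A$ to $A'$. We use the following standard results; for the first two see \citet{ford}.
\begin{itemize}
\item[(F1)] The largest number of vertex-disjoint paths between two sets equals the least size of a set that meets all paths between them. A smaller system of disjoint paths can be augmented to a system with one more path, whose starts and ends include the old starts and ends.
\item[(F2)] Call the nodes reachable from $A$ by a path avoiding $C$ the reach of $C$. Among the smallest sets that block $A$, there is a \emph{closest} one, whose reach is contained in the reach of every other.
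\item[(F3)] In an acyclic graph with edge weights, consider the matrix of total path weights from $d$ nodes to $d$ nodes. Its determinant is the signed sum of the weights of the vertex-disjoint path systems \citep{lindstrom}.
\item[(F4)] Any $J$ real polynomials of degree at most $D$ in $d\le J$ variables realize at most $(22DJ/d)^d$ sign patterns. This is Warren's theorem in the form given by \citet{goldberg}.
\item[(F5)] For $2\le K\le T+1$, every policy has regret at least $\frac1{27}\sqrt{(K-1)T}$ on some $K$-armed bandit with standard Gaussian noise and means in $[0,1]$ \citep[Theorem 15.2]{book}.
\end{itemize}

By (F1), fix $c$ disjoint \emph{base paths} from a set $S_0\subseteq S$ onto a set $Z_0\subseteq\Pa$. Copy values along them and make all other nodes outside $S$ constant. Let the reward depend on the values at $Z_0$ through a map onto $K=\min\{k^c,T+1\}$ classes. This is a $K$-armed bandit, so (F5) proves the last claim of the theorem.

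That claim also settles the case $h=\infty$, and all $k$ below any threshold that depends only on $N$. From now on $h<\infty$ and $k$ is large. All implicit constants and thresholds depend only on $N$.

\subsubsection*{Step 1: Finding the relays}
Put $A_0=S$. For $j=1,2,\dots$, stop if no set of size $c$ blocks $A_{j-1}$. Otherwise let $C_j$ be the closest such set, and put $A_j=A_{j-1}\cup\An(C_j)$. Each $A_j$ contains all its ancestors. The sets $C_j$ form a chain of width $c$, so this \emph{greedy procedure} stops after producing $h'\le h$ sets.

For a node $r$, let $r'$ denote an added node with the same parents as $r$ and no children.

\begin{lemma}\label{lem:relays}
There are $1\le\ell\le h'$, a node $s_0\in S\setminus S_0$, and nodes $s_1,\dots,s_\ell,r_1,\dots,r_\ell\notin S$ such that:
\begin{enumerate}
\item for $1\le i\le\ell$, the relay $r_i$ lies on a base path and $s_i\in\An(r_i)$;
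\item for $0\le i<\ell$, the set $S_0\cup\{s_i\}$ is linked onto $Z_0\cup\{r'_{i+1}\}$;
\item $S_0\cup\{s_\ell\}$ is linked onto $Z_0\cup\{t\}$ for some $t\in\Pa\setminus Z_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that for each $r\in C_j\setminus A_{j-1}$ there is $s\in A_{j-1}\setminus S_0$ such that $S_0\cup\{s\}$ is linked onto $Z_0\cup\{r'\}$.

Since $C_j$ has least size, some path from $A_{j-1}$ to $\Pa$ meets $C_j$ only at $r$. This path does not start at $r$, so a parent of $r$ is in the reach of $C_j$. Suppose a set $C$ of size at most $c$ meets all paths from $A_{j-1}$ to $\Pa\cup\{r'\}$. Then $C\setminus\{r'\}$ blocks $A_{j-1}\supseteq S$, so $r'\notin C$ and $C$ is a smallest set blocking $A_{j-1}$. By (F2), a parent of $r$ is in the reach of $C$. This gives a path to $r'$ that avoids $C$, a contradiction. By (F1), the base paths can be augmented to $c+1$ disjoint paths from $A_{j-1}$ to $\Pa\cup\{r'\}$. The new end is $r'$, because $C_j$ blocks $A_{j-1}$. This proves the claim.

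No set of size $c$ blocks $A_{h'}$. By (F1), some $s\in A_{h'}$ has property 3, and $s\notin S$ because $c(S)=c$. While the current node $s$ is not in $S$, repeat the following step. Take the least $j$ with $s\in A_j$, and choose $r\in C_j$ with $s\in\An(r)$. Then $r\notin A_{j-1}$, since $A_{j-1}$ contains its ancestors. Also $r$ lies on a base path, since the $c$ nodes of $C_j$ meet all $c$ base paths. The claim supplies the next node $s\in A_{j-1}$.

The index $j$ strictly decreases, so we reach $S$ after $\ell\le h'$ steps. Number the nodes in reverse order.
\end{proof}

\subsubsection*{Step 2: The conditional distributions}
Fix a power $\epsilon$ of $1/2$ with $(\ell+4)\epsilon\le3^{1-\ell}/2$, and put $J_0=k^2$. For $1\le i<\ell$, let $J_i$ be the least power of two with $J_i\ge1/\epsilon$ and $\epsilon J_i\ln J_i\ge\ln J_{i-1}$. Let $J_\ell$ be the least power of two that is at least $\epsilon^{-2}\ln J_{\ell-1}$.

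As $k\to\infty$, each of $J_1,\dots,J_\ell$ tends to infinity and is $O(\ln k)$. For $1\le i<\ell$ we have $J_i\asymp\ln J_{i-1}/\ln J_i$ and $\ln J_i\sim\ln\ln J_{i-1}$. The product telescopes:
\begin{equation}\label{eq:product}
\prod_{i=1}^{\ell-1}J_i\asymp\frac{\ln J_0}{\ln J_{\ell-1}}\asymp\frac{\ln k}{\Log^{(\ell)}k}.
\end{equation}

Let $\F_0$ be a set of $J_0$ \emph{words}, and let $\F_i$ be the field of order $J_i$ for $i\ge1$. For $1\le i<\ell$, choose distinct polynomials $f_{i,y}$ over $\F_i$, one for each $y\in\F_{i-1}$, with zero constant term and degree at most $\epsilon J_i$. There are enough of them, since $J_i^{\epsilon J_i}\ge J_{i-1}$.

Also choose maps $f_{\ell,y}:\F_\ell\to\{1,\dots,1/\epsilon\}$, one for each $y\in\F_{\ell-1}$, any two of which agree on at most $2\epsilon J_\ell$ points. Such maps exist by a union bound. Indeed, by Hoeffding's inequality a random pair fails with probability at most $\exp(-2\epsilon^2J_\ell)\le J_{\ell-1}^{-2}$.

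Put
\[
J_*=\epsilon^{-1}J_\ell\prod_{i=1}^{\ell-1}J_i^2,\qquad m=\lfloor k/J_*\rfloor .
\]
Let $\phi:\{1,\dots,m\}\to\F_0$ be a map, to be chosen in Lemma~\ref{lem:test}. The value of each variable is a tuple with one coordinate for each layer below. There are $mJ_*\le k$ tuples, and any unused value is read as a fixed tuple. The action sets all coordinates of the nodes in $S$. Other coordinates that are not specified are constant.

\textbf{Word layer} ($m$ values). Copy symbols along paths that link $S_0\cup\{s_0\}$ onto $Z_0\cup\{r_1'\}$. Then $c$ symbols of the action appear at $Z_0$. One more symbol $j$ appears at a parent of $r_1$, so $r_1$ can compute $y_0=\phi(j)$.

\textbf{Linear layer $i$}, for $1\le i\le\ell$ (values in $\F_i$). Let $b_i\in\F_i^c$ be the values of $S_0$, and ignore $S\setminus S_0$. Each other node takes a linear combination of its parents, and $s_i$ adds an independent uniform $u_i\in\F_i$. Let $z_i$ be the values at $Z_0$ and let $\tilde u_i$ be the value at $r_i$. Let $y_i$ be the value at $r'_{i+1}$ if $i<\ell$, and at $t$ if $i=\ell$. For $i<\ell$, the node $r_{i+1}$ can compute $y_i$ from its parents. We choose the coefficients so that:
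\begin{itemize}
\item[(L1)] the map $(b_i,u_i)\mapsto(z_i,y_i)$ is a bijection;
\item[(L2)] for fixed $b_i$, the map $u_i\mapsto\tilde u_i$ is a bijection;
\item[(L3)] for fixed $b_i$, the map $u_i\mapsto z_i$ is injective.
\end{itemize}
To see that this is possible, treat the edge coefficients as indeterminates. The determinant in (L1) is a nonzero multilinear polynomial by (F3) and Lemma~\ref{lem:relays}, since distinct path systems have distinct edge sets. The coefficients of $u_i$ at $r_i$ and at the end of its base path are also nonzero multilinear polynomials, since $s_i$ has paths to both nodes. The product of the three has degree at most $3$ in each variable and $J_i\ge4$. It is therefore nonzero at some point over $\F_i$.

\textbf{Message layer $i$}, for $1\le i<\ell$ (values in $\F_i$). Copy symbols along the base paths, except that $r_i$ adds $f_{i,y_{i-1}}(\tilde u_i)$. If $x_i$ is the action's symbol on the path through $r_i$, the end of that path shows
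\[
W_i=x_i+f_{i,y_{i-1}}(\tilde u_i).
\]
The other $c-1$ symbols arrive unchanged.

\textbf{Message layer $\ell$} ($1/\epsilon$ values). The node $r_\ell$ writes $W_\ell=f_{\ell,y_{\ell-1}}(\tilde u_\ell)$, which is copied to the end of its base path.

Each node is a function of its parents and its own noise, so this defines conditional distributions on $\cG$. The \emph{group} $g$ of an action consists of the $c$ word-layer symbols that reach $Z_0$, the vector $b_\ell$, and the $c-1$ unchanged symbols of each message layer $i<\ell$. By (L1) for $i=\ell$, the value $\bZ$ determines both $g$ and
\[
o=\big((z_i,W_i)_{1\le i<\ell},\ \tilde u_\ell,\ W_\ell\big).
\]
Within a group, the action freely chooses $j$, the offsets $x_1,\dots,x_{\ell-1}$, and
\[
b=(b_1,\dots,b_{\ell-1})\in\cB:=\prod_{i=1}^{\ell-1}\F_i^c .
\]
When $\ell=1$, the set $\cB$ has one element. Both $|\cB|$ and the number $d$ of values of $o$ are $(\ln k)^{O(1)}$. The number of groups is $M=(mJ_\ell)^c\prod_{i=1}^{\ell-1}J_i^{c-1}$, so \eqref{eq:product} gives
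\begin{equation}\label{eq:count}
M|\cB|\ln m=\frac{(\epsilon mJ_*)^c\ln m}{\prod_{i=1}^{\ell-1}J_i}\asymp k^c\Log^{(\ell)}k .
\end{equation}

\subsubsection*{Step 3: The reward functions}
A \emph{key} $\kappa$ consists of a word $w_b\in\F_0$ for each $b\in\cB$, and a function $\sigma_i:\F_i^c\to\F_i$ for each $1\le i<\ell$. Given $\kappa$ and $o$, we define guesses $G_i(b_{i+1},\dots,b_{\ell-1})\in\F_i\cup\{\bot\}$ of $y_i$, for $0\le i<\ell$ and all values of the arguments.

Put $G_0(b)=w_b$. For $i\ge1$ and a candidate $\hat y\in\F_i$, let $\hat b$ and $\hat u$ be the values of $b_i$ and $\tilde u_i$ that correspond to $(z_i,\hat y)$ under (L1). Let $y'=G_{i-1}(\hat b,b_{i+1},\dots,b_{\ell-1})$. The candidate \emph{passes} if
\[
y'\ne\bot\quad\text{and}\quad W_i=\sigma_i(\hat b)+f_{i,y'}(\hat u).
\]
If exactly one candidate passes, it is the value of $G_i(b_{i+1},\dots,b_{\ell-1})$. Otherwise the value is $\bot$.

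The last guess $G_{\ell-1}$ has no arguments. Set $\chi_\kappa(o)=1$ if $G_{\ell-1}\ne\bot$ and $W_\ell=f_{\ell,G_{\ell-1}}(\tilde u_\ell)$, and set $\chi_\kappa(o)=0$ otherwise. The functions $\chi_\kappa$ do not depend on $\phi$.

Each group $g$ receives a key $\kappa_g$. The reward has mean $\Delta\chi_{\kappa_g}(o)$, for some $\Delta\in(0,1]$, and standard Gaussian noise.

\begin{lemma}\label{lem:code}
\emph{(a)} For every key, an action with $\phi(j)\ne w_b$ has $P(\chi_\kappa(o)=1)\le(\ell+1)\epsilon$.

\emph{(b)} Fix the words, $b$ and $j$ with $\phi(j)=w_b$, and let the functions $\sigma_i$ be independent and uniform. The action with offsets $x_i=\sigma_i(b_i)$ has $P(\chi_\kappa(o)=1)\ge3^{1-\ell}$, where the probability includes the choice of the $\sigma_i$.
\end{lemma}
\begin{proof}
Let $\mathcal E_i$ be the event $G_i(b_{i+1},\dots,b_{\ell-1})=y_i$, where the arguments are those of the action.

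(a) The event $\mathcal E_0$ fails. For $1\le i<\ell$, condition on $u_1,\dots,u_{i-1}$. This fixes $y_{i-1}$ and $y'=G_{i-1}(b_i,\dots,b_{\ell-1})$, while $\tilde u_i$ remains uniform by (L2). If $\mathcal E_i$ holds and $\mathcal E_{i-1}$ fails, then the true $y_i$ passes, $y'\notin\{\bot,y_{i-1}\}$, and
\[
f_{i,y_{i-1}}(\tilde u_i)-f_{i,y'}(\tilde u_i)=\sigma_i(b_i)-x_i .
\]
The left side is a nonconstant polynomial of degree at most $\epsilon J_i$. So $P(\mathcal E_i\setminus\mathcal E_{i-1})\le\epsilon$, and $P(\mathcal E_{\ell-1})\le(\ell-1)\epsilon$. If $\mathcal E_{\ell-1}$ fails, then $\chi_\kappa(o)=1$ requires two different maps $f_{\ell,\cdot}$ to agree at the independent uniform point $\tilde u_\ell$. This has probability at most $2\epsilon$.

(b) The event $\mathcal E_0$ holds. For $1\le i<\ell$, condition on all the noises, on $\sigma_1,\dots,\sigma_{i-1}$, and on $\sigma_i(b_i)$. This fixes $z_i$, $W_i$, the function $G_{i-1}$, and whether $\mathcal E_{i-1}$ holds. On $\mathcal E_{i-1}$ the true $y_i$ passes. By (L1) and (L3), different candidates have different $\hat b$. The other $J_i-1$ candidates therefore pass independently, each with probability at most $1/J_i$. Hence
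\[
P(\mathcal E_i)\ge(1-1/J_i)^{J_i-1}P(\mathcal E_{i-1})\ge P(\mathcal E_{i-1})/3 .
\]
On $\mathcal E_{\ell-1}$ we have $\chi_\kappa(o)=1$.
\end{proof}

\subsubsection*{Step 4: Testing one group}
Let $Q$ be the uniform law on keys. Let $Q_0$ be $Q$ conditioned on no word $w_b$ lying in the image of $\phi$. Let $Q_1$ be the law obtained from $Q$ by overwriting $w_b$ with $\phi(j)$, for one independent uniform pair $(b,j)$. By Lemma~\ref{lem:code}, all actions of a group are poor under $Q_0$, while the best action is good on average under $Q_1$. Put $\tau=m^{1/4}$.

\begin{lemma}\label{lem:test}
For large $k$ there is a map $\phi$ with the following property. Consider any adaptive experiment that makes at most $t_0$ plays in one group, where $t_0\Delta^2\le\epsilon|\cB|\ln\tau$. Then the laws of its history under $Q_0$ and $Q_1$ are within $\epsilon$ in total variation.
\end{lemma}
\begin{proof}
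The history $\mathcal H$ includes the experiment's own randomness. Only the rewards depend on the key. Thus, for every $\phi$, every $\Delta$ and every experiment, the posterior under $Q$ has the form
\[
Q_\psi(\kappa)\propto\prod_o\psi_o^{\chi_\kappa(o)},\qquad\psi\in(0,\infty)^d,
\]
with $\psi_o=\exp\sum_{t:o_t=o}(\Delta Y_t-\Delta^2/2)$. Put $L_{\psi,b}(w)=J_0\,Q_\psi(w_b=w)$.

We choose $\phi$ to be representative for all these posteriors at once. After clearing the positive denominator, $L_{\psi,b}(w)>s$ is a polynomial inequality of degree at most $d+1$ in the $d+1$ variables $(\psi,s)$. By (F4), there are at most $|\cB|(22J_0)^{d+1}$ sets of the form $\{w:L_{\psi,b}(w)>s\}$. These sets do not depend on $\phi$.

Let $\phi$ be uniformly random, and fix one such set. By Hoeffding's inequality, the fraction of $j$ with $\phi(j)$ in the set is within $m^{-1/3}$ of the set's density, except with probability $2\exp(-2m^{1/3})$. Since $d$ and $|\cB|$ are polylogarithmic in $k$ and $m=k^{1-o(1)}$, some $\phi$ works for all the sets. Fix this $\phi$.

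Let $\E_w$ denote the average over $\F_0$, so that $\E_wL=1$ for every $L=L_{\psi,b}$. Integrating over $s\in[0,\tau]$ and using $L\ln L\ge-1$ gives
\begin{equation}\label{eq:approx}
\frac1m\sum_jL(\phi(j))\ge\E_w\min\{L,\tau\}-m^{-1/12}\ge1-\frac{\E_w[L\ln L]+1}{\ln\tau}-m^{-1/12}.
\end{equation}

Now let $\psi$ be the vector determined by $\mathcal H$. By Bayes' rule, the density of the law of $\mathcal H$ under $Q_1$ with respect to its law under $Q$ is
\[
\Lambda=\frac1{|\cB|m}\sum_{b,j}L_{\psi,b}(\phi(j)).
\]
Under $Q$, the expectation of $\E_w[L_{\psi,b}\ln L_{\psi,b}]$ is the mutual information $I(w_b;\mathcal H)$. The words are independent, so $\sum_bI(w_b;\mathcal H)\le I(\kappa;\mathcal H)$. The latter is at most the average relative entropy to the law of $\mathcal H$ with all means zero. By the chain rule, this is at most $t_0\Delta^2/2$. By \eqref{eq:approx}, the total variation distance between the laws under $Q$ and $Q_1$ is
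\[
\E_Q(1-\Lambda)^+\le\frac{t_0\Delta^2/(2|\cB|)+1}{\ln\tau}+m^{-1/12}\le\frac\epsilon2+o(1).
\]
Finally, $Q$ and $Q_0$ are within $|\cB|m/J_0=o(1)$ in total variation. Both $o(1)$ terms are independent of the experiment, $t_0$ and $\Delta$.
\end{proof}

\subsubsection*{Step 5: From testing to regret}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a policy, and set
\[
t_0=\Big\lfloor\frac T{\epsilon M}\Big\rfloor,\qquad\Delta^2=\min\Big\{1,\frac{\epsilon^2M|\cB|\ln\tau}T\Big\}.
\]
These satisfy the condition of Lemma~\ref{lem:test}. Under $\mathbb P_0$, let the keys of all groups be independent with law $Q_0$. Let $\mathbb P_g$ be the same, except that $\kappa_g$ has law $Q_1$. Let $T_g$ be the number of plays in group $g$.

An experiment on group $g$ can simulate all other groups and stop just before play $t_0+1$ in $g$. It then knows whether $T_g>t_0$. Hence $\mathbb P_g(T_g>t_0)\le\mathbb P_0(T_g>t_0)+\epsilon$. On every history, at most $\epsilon M$ groups have $T_g>t_0$. Since $M\ge\epsilon^{-2}$ for large $k$,
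\[
\frac1M\sum_g\E_gT_g\le t_0+2\epsilon T\le3\epsilon T .
\]
Under $\mathbb P_g$, every action outside group $g$ has mean at most $(\ell+1)\epsilon\Delta$ by Lemma~\ref{lem:code}(a). Every action has mean at most $\Delta$, and $\E_g\mu_{a^*}\ge3^{1-\ell}\Delta$ by Lemma~\ref{lem:code}(b). Therefore
\[
\frac1M\sum_g\E_gR_T\ge\Delta T\big(3^{1-\ell}-(\ell+4)\epsilon\big)\ge\frac{3^{1-\ell}}2\,\Delta T .
\]
Some fixed choice of keys has at least this regret. By \eqref{eq:count},
\[
\Delta T\asymp\min\Big\{T,\sqrt{k^cT\Log^{(\ell)}k}\Big\}.
\]
The theorem follows because $\ell\le h'\le h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Minimax Regret)}
\begin{proof}
For the upper bound, partition $\cA$ into the at most $2^N$ nonempty classes $\cA\cap\cA_S$. Give each class a chain in $\cG_S$ of width $c(S)$ and length $h(S)$. If $h(S)=\infty$, use a chain long enough that the iterated logarithm equals $1$. Each class has at most $k^N$ actions, and $\Log^{(h)}(k^N)\le N\Log^{(h)}k$ by induction on $h$. Theorem~\ref{thm:ftrl} and $R_T\le T$ give the upper bound.

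For the lower bound, a set with $c(S)=0$ has $h(S)=\infty$, because the empty set blocks its own ancestors. Such a set does not attain the maximum. Apply Theorem~\ref{thm:lower} to a maximizing $S$.

Finally, $c(S)$ is a maximum flow value. Each step of the greedy procedure is one maximum flow computation, with the closest cut read from the residual graph. If the procedure completes $N+1$ steps, then $A_j=A_{j-1}$ for some $j$, so it never stops and $h(S)=\infty$.

If it stops after $h'$ sets, then $h'\le h(S)$. Steps 1--5 use only the fact that it stops, and they give a lower bound with $\Log^{(h')}k$. A chain of width $c(S)$ and length $h'+1$ would give an upper bound with $\Log^{(h'+1)}k$. These two bounds are incompatible for $T=k^{N+1}$ and large $k$. Hence $h(S)=h'$.
\end{proof}

\end{document}
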